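# Exact Finite Reformulation of Path Constraints with Finite-Order Contacts: Free Knots without Spurious Local Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner approximation methods for path-constrained dynamic optimization keep a safety margin that in general vanishes only under unlimited refinement. We show that finitely many constraints suffice to remove it. The controls are parameterized, the data are smooth, and a bound on the $q$th time derivative of the constraint is known, with $q$ even. The Taylor expansion is replaced by Hermite interpolation at free knots, and the Bernstein coefficient test by two small semidefinite constraints. Suppose that no feasible trajectory touches the constraint boundary to order $q$ or higher. Then, on every sufficiently fine fixed mesh, the resulting smooth program has exactly the feasible controls and exactly the locally optimal controls of the original problem. Given a feasible initial control and a solver that returns local minimizers, an adaptive algorithm stops after finitely many iterations at an exact local minimizer. For analytic data, a variant reproduces the feasible set without any contact assumption, and it preserves local optimality at controls without boundary arcs.

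## 1. Introduction

Safety limits in dynamic optimization must hold at every instant. After the control is parameterized, the problem has finitely many variables but still infinitely many constraints. A numerical method has to replace these by finitely many conditions, preferably without admitting unsafe controls or discarding safe ones.

General-purpose methods do this approximately. The integral transcription [2] is exact, but its gradient vanishes on the feasible set, so it is relaxed in practice. Restriction of the right-hand side [3] and adaptive convexification [4] return feasible points that are stationary up to a tolerance. Recent exact penalty methods also rely on adaptive discretization [5]. Chang, Li, Fu and Jiang [1] tighten Taylor-model bounds with Bernstein coefficients and Log-Sum-Exp smoothing, which reduces the number of constraints considerably. Their bound strictly overestimates the constraint, and their algorithm ends at an approximate KKT point.

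Exact reformulations are known in special cases. Constraints that are polynomial in time have semidefinite descriptions [6]; see [7, 8] for recent work on the loss in the Bernstein test. Other constraints can be approximated by polynomial ones [9]. Constraints that are concave in time can be replaced by optimality or duality conditions [10, 11]. Local reduction [12] applies near a control whose contacts with the boundary are nondegenerate. For analytic data, Gabrielov's theorem [13] gives an abstract finite description of the feasible set, but no usable optimization problem. Moreover, equality of feasible sets is not enough for a local solver, because auxiliary variables can create spurious local minimizers [14, 15].

This paper gives an exact reformulation that needs neither polynomial structure, concavity nor nondegenerate contacts. Like [1], it uses pointwise derivatives of the constraint and one derivative bound. Several ingredients are known. One-sided Hermite interpolation belongs to Markov–Krein theory [16, 17], and interpolation forms with fixed nodes are used in interval analysis [18]. For $q=2$, our bound reduces to that of [4]. The use of openness to exclude spurious minimizers follows [15], and related results for sums of squares appear in [19]. The contributions are as follows.

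- A free-knot bound is constructed. At every locally optimal choice of knots it is exact, unless the constraint varies by only $O(\Delta^q)$ over the whole subinterval, of length $\Delta$ (Theorem 1).

- If all contacts of feasible trajectories have order below $q$, one finite smooth program has the same feasible controls and the same local minimizers as the original problem. With a feasible start and exact local solves, an adaptive algorithm terminates with zero optimality tolerance (Theorems 2–4).

- For a given trajectory that satisfies the derivative bound with a factor of three to spare, the number of time points is optimal up to a factor depending only on $q$ (Theorem 5).

- For analytic data, the feasible set is reproduced even if there are boundary arcs. Spurious minimizers can then occur only at controls with such an arc (Theorem 6).

Section 2 states the problem and the tools. Section 3 constructs and analyzes the bound. Section 4 gives the finite program, the algorithm and their properties. Section 5 treats the benchmarks of [1], and Section 6 concludes.

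## 2. Problem Statement and Preliminaries

### 2.1 Problem Statement

Consider

$$
\min_{u\in U}\ \Phi(u)\quad\text{s.t.}\quad \dot x=f(x,u,t),\quad x(t_0)=x_0,\quad h(x(t),u,t)\le 0,\quad t\in[t_0,t_f].\tag{1}
$$

Here $u$ collects the control parameters, $U$ is compact and convex, and $\Phi$ is the cost as a smooth function of $u$. The horizon consists of finitely many control segments. On each closed segment $S$, the data are $C^\infty$ and the trajectory exists for all $u$ near $U$.

Each component of $h$ and each segment define a smooth *slack*

$$g(u,t)=-h(x(t;u),u,t),\qquad (u,t)\in U\times S.$$

A control is feasible if all slacks are nonnegative. Each slack has its own mesh, and we suppress the index of the slack. A *contact* is a zero of $g(u,\cdot)$. A *boundary arc* is a segment on which $g(u,\cdot)$ vanishes identically. Fix an even integer $q=2m\ge2$.

**Assumption 1.** A constant $\rho>0$ is known such that $|\partial_t^q g|<q!\rho$ on $U\times S$.

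**Assumption 2.** For every feasible $u$, the functions $g,\partial_t g,\dots,\partial_t^{q-1}g$ have no common zero on $S$.

The constant $q!\rho$ plays the role of $B_U$ in [1]. Assumption 2 can be checked from the Lie derivatives of $h$. It allows contacts to appear, merge and degenerate as $u$ varies.

### 2.2 Preliminaries

Let $N$ be a list of nodes, possibly repeated, and put $\omega_N(t)=\prod_{y\in N}(t-y)$. Write $H_N\varphi$ for the Hermite interpolant of $\varphi$ at $N$, and $\psi(t)=\varphi[N,t]$ for the divided difference. Newton's formula gives

$$
\varphi=H_N\varphi+\omega_N\psi,\qquad H_{N,N'}\varphi=H_N\varphi+\omega_N H_{N'}\psi. \tag{2}
$$

A divided difference on $n+1$ nodes is an average of $\varphi^{(n)}/n!$ and depends smoothly on the nodes. Also $\psi^{(j)}(y)/j!=\varphi[N,y,\dots,y]$, with $j+1$ copies of $y$.

Let $T$ be a compact interval with normalized coordinate $\tau\in[0,1]$, and let $B_m$ be the vector of Bernstein polynomials of degree $m$. By the Markov–Lukács theorem [20, Theorem 1.21.1], a polynomial $L$ of degree at most $2m$ is nonnegative on $T$ if and only if

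$$
L=B_m^{\top}XB_m+\tau(1-\tau)B_{m-1}^{\top}YB_{m-1},\qquad X,Y\succeq0. \tag{3}
$$

Diagonal $X,Y$ give the usual Bernstein coefficient test. Integrating (3) shows that $X$ and $Y$ are bounded in terms of $L$.

**Lemma 1.** *Let $L$ have degree $2m$ and satisfy (3). Let $L_n\to L$ be polynomials of degree $2m$ that are nonnegative on $T$. Then $L_n$ has a representation (3) with $(X_n,Y_n)\to(X,Y)$.*

The proof is in Appendix A. We also use two elementary facts.

**(F1)** A nonnegative polynomial on $T$ with $k$ distinct zeros in $T$ has at least $2k-2$ zeros there, counted with multiplicity.

**(F2)** Let $F_s=F+s(D+o(1))$ uniformly on $T$ as $s\downarrow0$, with $F$ and $D$ continuous. If $D>0$ at every minimizer of $F$, then $\min F_s>\min F$ for small $s>0$.

## 3. Construction of Exact Path Constraint Bounds

### 3.1 Bound Construction

In this section $g$ is a smooth function on an interval $T$ of length $\Delta$. For *knots* $z\in T^m$, put

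$$Z=(z_1,z_1,\dots,z_m,z_m),\qquad \omega_z(t)=\prod_{i=1}^m(t-z_i)^2,$$

and define the polynomial

$$
L_z=H_Zg-\rho\,\omega_z. \tag{4}
$$

By (2),

$$
g-L_z=\omega_z\kappa_z,\qquad \kappa_z(t)=\rho+g[Z,t]. \tag{5}
$$

Suppose that $|g^{(q)}|<q!\rho$. Then $0<\kappa_z<2\rho$, so $L_z\le g$, with equality exactly at the knots. Thus $L_z\ge0$ guarantees the path constraint on $T$.

The leading coefficient of $L_z$ is $-\rho$. If $L_z-\lambda$ has $q$ zeros in $T$, counted with multiplicity, then $|L_z-\lambda|\le\rho\Delta^q$, and (5) gives

$$
\max_T g-\lambda\le3\rho\Delta^q. \tag{6}
$$

We call $T$ *resolved* if $\max_T g>3\rho\Delta^q$. Taking $\lambda=0$ and using (F1) gives a third fact.

**(F3)** If $T$ is resolved and $L_z\ge0$, then $L_z$ has fewer than $q$ zeros in $T$, counted with multiplicity, and at most $m$ distinct ones.

**Remark 1.** Placing all knots at the midpoint and taking $X,Y$ diagonal gives a Taylor–Bernstein test. By (5), however, $L_z\ge0$ forces every contact to be a knot. Exactness therefore requires knots that move with the contacts.

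### 3.2 Gradient Analysis

The next lemma says that $r$ free knots can raise the bound at any $r$ other points simultaneously.

**Lemma 2.** *Suppose that $g^{(q)}+q!\rho>0$ on $T$. Let $J\subset\{1,\dots,m\}$ be nonempty, and put $V=\prod_{i\notin J}(t-z_i)^2$. Let $A\subset T$ have at most $|J|$ points and contain no $z_i$ with $i\in J$.*

*Then there are knots $z(s)=z+O(\sqrt s)$ in $T^m$, unchanged outside $J$, and a polynomial $D$ such that*

$$
L_{z(s)}=L_z+sV\,(D+o(1))\qquad(s\downarrow0), \tag{7}
$$

*with $o(1)$ uniform on $T$. The polynomial $D$ is positive on $A$ and vanishes at each $z_i$, $i\in J$. If these knots are distinct, $z(s)$ is affine in $s$.*

*Proof.* Put $\varphi=g+\rho t^q$. Then $L_z=H_Z\varphi-\rho t^q$ and $\kappa_z=\varphi[Z,\cdot]>0$. By (2), moving the knots in $J$ changes $L_z$ by $V$ times a polynomial whose coefficients are smooth in $z$.

Apply (2) with $N'=(z_i,z_i)$, so that $H_{N'}\psi=\psi(z_i)+\psi'(z_i)(t-z_i)$. Differentiating in $z_i$ gives

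$$
\frac{\partial L_z(t)}{\partial z_i}=2\kappa_z(z_i)\,\frac{\omega_z(t)}{t-z_i}. \tag{8}
$$

*Case 1: some $z_i$, $i\in J$, is an endpoint.* Move it inward with velocity $v$. Since $v/(t-z_i)>0$ on $T\setminus\{z_i\}$, the claim follows from (8).

*Case 2: the knots in $J$ are interior and distinct.* The Cauchy matrix $(1/(a-z_i))_{a\in A,\,i\in J}$ has full row rank. Choose velocities $v_i$ with

$$\sum_{i\in J}\frac{2\kappa_z(z_i)v_i}{a-z_i}=1\qquad(a\in A),$$

and use (8) again.

*Case 3: two knots in $J$ coincide at an interior point $y$.* Let $N$ consist of the other $q-4$ nodes. Put $\psi=\varphi[N,\cdot]$ and $\psi_j=\psi^{(j)}(y)/j!$, so that $\psi_4=\kappa_z(y)>0$. Move the two knots to $c\pm\sqrt s$, where $c=y+vs$. Let $p_s$ be the cubic Hermite interpolant of $\psi$ at these two double nodes.

Expand $\psi$ to degree five in $\xi=t-c$. The remainder contributes $O(s^{3/2})$ to $p_s$. Modulo $(\xi^2-s)^2$,

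$$\xi^4\equiv2s\xi^2-s^2,\qquad \xi^5\equiv2s\xi^3-s^2\xi.$$

Moving the center of the cubic Taylor polynomial from $y$ to $c$ adds $4vs\psi_4(t-y)^3+O(s^2)$. Hence

$$p_s-p_0=2s\psi_4(t-y)^2+s(2\psi_5+4v\psi_4)(t-y)^3+O(s^{3/2}).$$

Take $v=-\psi_5/(2\psi_4)$. By (2), $L_{z(s)}-L_z=\omega_N(p_s-p_0)$. This is (7) with $D=2\psi_4(t-y)^2\omega_N/V$, which vanishes at the knots in $J$ and is positive elsewhere. ∎

### 3.3 Exactness and Stability

Put $\Lambda(z)=\min_T L_z$. This function is continuous, so it attains its maximum on $T^m$.

**Theorem 1.** *Let $z$ be any local maximizer of $\Lambda$ on $T^m$.*

*(a) If $|g^{(q)}|<q!\rho$, then*

$$\Lambda(z)=\min_T g\qquad\text{or}\qquad \max_T g-\Lambda(z)\le3\rho\Delta^q.$$

*In particular, if $T$ is resolved, then $g\ge0$ on $T$ if and only if $L_z\ge0$ on $T$.*

*(b) If $\rho=0$ and $g^{(q)}>0$, then $\Lambda(z)=\min_T g$.*

*Proof.* Let $A$ be the set of minimizers of $L_z$. If $A$ contains a knot, then $\Lambda(z)$ is a value of $g$. Since $L_z\le g$, it equals $\min_T g$.

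Suppose that $A$ contains no knot. If $|A|\le m$, then Lemma 2 with all knots free, together with (F2), increases $\Lambda$. This contradicts local maximality, so $|A|\ge m+1$. By (F1), the nonzero polynomial $L_z-\Lambda(z)$ has $q$ zeros in $T$. In (b) this is impossible, because its degree is below $q$. In (a) it gives (6).

Finally, if $g\ge0$ and $\Lambda(z)<0$ in (a), the second alternative holds and $T$ is not resolved. ∎

Excluding spurious minimizers requires more. Whichever admissible knots a solver currently holds, every nearby feasible trajectory must be certifiable with nearby knots.

**Theorem 2.** *Let $|g^{(q)}|<q!\rho$, let $T$ be resolved, and let $L_z\ge0$. Let smooth functions $g_n\ge0$ converge to $g$ in $C^q(T)$, and let $\rho_n\to\rho$. Then there are knots $z^n\to z$ such that the polynomial (4) formed from $(g_n,\rho_n,z^n)$ is nonnegative on $T$ for all large $n$.*

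*Proof.* By (5), $g\ge c\,\omega_z$ for some $c>0$. So each zero $a$ of $g$ has a finite order $\nu_a$, and at least $r_a=\lceil\nu_a/2\rceil$ knots lie at $a$. Reserve $r_a$ of them, and let $J$ index all unreserved knots. Then $V=\prod_a(t-a)^{2r_a}$, and $V/g$ extends smoothly to $T$.

For knots $y$ that agree with $z$ outside $J$, define the smooth function

$$R_y=\omega_y\kappa_y/g,\qquad\text{so that}\qquad L_y=g\,(1-R_y).$$

We have $R_z\le1$.

*Step 1: there are such $y$ arbitrarily close to $z$ with $\max R_y<1$.*

Let $A=\{t:R_z(t)=1\}$. This set is finite, because $L_z$ vanishes on it. If it is empty, take $y=z$.

Otherwise, note that $R_z$ vanishes at the knots in $J$ and at the zeros of $g$ of odd order. These points are therefore not in $A$. Zeros of odd order occur only at the endpoints.

Set $r_a=0$ when $g(a)>0$. At an interior point $a$, the product $g(1-R_z)$ vanishes to order at least $2r_a+2\cdot\mathbf 1_A(a)$. At an endpoint, this lower bound drops by at most one. Summing and using (F3),

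$$2(m-|J|)+2|A|-2<2m.$$

Hence $|A|\le|J|$, and Lemma 2 gives

$$1-R_{z(s)}=1-R_z+s\,(V/g)(D+o(1)).$$

On $A$ we have $D>0$, and $V/g>0$ because $R_z=1$. By (F2), $\max R_{z(s)}<1$ for all small $s>0$.

*Step 2: if $\max R_y<1$, the conclusion of the theorem holds with $y$ in place of $z$.*

Fix a zero $a$ of $g$ and write $r=r_a$. Put

$$c_a=\lim_{t\to a}\frac{(t-a)^{2r}}{g(t)},\qquad G(t)=\frac{\omega_y(t)\kappa_y(t)}{(t-a)^{2r}}.$$

Since $c_aG(a)=R_y(a)<1$, we can choose $\gamma>G(a)$ with $\gamma c_a<1$. Let $T_a=T\cap[a-\delta,a+\delta]$, with $\delta$ so small that $G<\gamma$ on $T_a$ and the intervals $T_a$ are disjoint.

We claim that, for small fixed $\delta$ and all large $n$, there are points $b_1^n,\dots,b_r^n\in T_a$ with

$$
\gamma\prod_{i=1}^r(t-b_i^n)^2\le g_n(t)\qquad(t\in T_a). \tag{9}
$$

If $\nu_a=2r$, then $g^{(2r)}(a)/(2r)!=1/c_a>\gamma$. So $g_n^{(2r)}>(2r)!\gamma$ on $T_a$ for small $\delta$ and large $n$. Theorem 1(b), applied on $T_a$ at order $2r$, gives a nonnegative Hermite interpolant of $g_n$. Then (5) gives (9).

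If $\nu_a=2r-1$, put $\rho'=\gamma+1+\max_T|g^{(2r)}|/(2r)!$. The maximum of $g$ on $T_a$ has order $\delta^{2r-1}$. Thus, for small $\delta$ and large $n$, the interval $T_a$ is resolved for $g_n$ at order $2r$ with constant $\rho'$. The corresponding factor $\kappa$ exceeds $\gamma$. Theorem 1(a) and (5) again give (9).

Every limit point $(b_1,\dots,b_r)$ satisfies $\gamma\prod_i(t-b_i)^2\le g$ on $T_a$. Since $g$ vanishes at $a$ to order at least $2r-1$, all $b_i$ equal $a$. Hence $b_i^n\to a$.

Form $y^n$ from $y$ by replacing the knots reserved at each $a$ with the points $b_i^n$. Then $y^n\to y$. Let $L_n$ be the polynomial (4) formed from $(g_n,\rho_n,y^n)$. On $T_a$,

$$g_n-L_n=G_n\prod_{i=1}^r(t-b_i^n)^2,\qquad G_n\to G\ \text{uniformly}.$$

So $L_n\ge0$ on $T_a$ for large $n$, by (9). Outside the intervals $T_a$, the polynomial $L_y=g(1-R_y)$ has a positive lower bound, and $L_n\to L_y$ uniformly. This proves Step 2.

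Letting $y\to z$ and taking a diagonal sequence proves the theorem. ∎

## 4. Algorithm Design and Convergence Analysis

Let $\Pi$ be a mesh, that is, a partition of the segment of each slack into subintervals. Write $L_z(u)$ for (4) formed from $g(u,\cdot)$. We replace (1) by

$$
\begin{aligned}
\min\quad&\Phi(u)\\
\text{s.t.}\quad&L_{z_T}(u)=B_m^\top X_TB_m+\tau(1-\tau)B_{m-1}^\top Y_TB_{m-1},\\
&z_T\in T^m,\quad X_T\succeq0,\quad Y_T\succeq0\qquad(T\in\Pi),\qquad u\in U.
\end{aligned}\tag{10}
$$

Each subinterval contributes $q+1$ scalar equations, $m$ knots, and matrices of orders $m+1$ and $m$. All constraint functions are smooth, including where knots coincide. Under Assumption 1, every feasible point of (10) has a control that is feasible for (1), on any mesh.

### 4.1 Algorithm Description

Let $s_1,\dots,s_q$ be equally spaced points of $T$, including its endpoints. We say that $T$ *passes* at $u$ if

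$$
\max_i g(u,s_i)>3\rho\Delta^q. \tag{11}
$$

A subinterval that passes is resolved.

> **Algorithm 1.** Input: a feasible control $u^0$. Start with the mesh of control segments and $k=0$.
>
> 1. Bisect the subintervals that fail (11) at $u^k$. Repeat until all pass.
> 2. If $k\ge1$ and nothing was bisected, return $u^k$.
> 3. On each subinterval, choose a local maximizer of $\Lambda$ and matrices satisfying (3). By Theorem 1, this extends $u^k$ to a feasible point of (10).
> 4. Starting there, compute a local minimizer of (10). Call its control $u^{k+1}$, increase $k$, and go to Step 1.

### 4.2 Convergence Analysis

**Theorem 3.** *Let Assumption 1 hold. Let $w$ be a feasible point of (10) with control $u$, and let every subinterval be resolved at $u$.*

*(a) The point $w$ is a local minimizer of (10) if and only if $u$ is a local minimizer of (1).*

*(b) If $w$ is a KKT point and the knots within each subinterval are distinct, then $u$ is a KKT point of (1). That is, there are finitely many contacts $t_k$ and multipliers $\mu_k\ge0$ with*

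$$\Big(\nabla\Phi(u)-\sum_k\mu_k\nabla_ug(u,t_k)\Big)^{\top}(u'-u)\ge0\qquad(u'\in U).$$

*(c) Suppose that some $d\in U-u$ satisfies $\nabla_ug^\top d>0$ at all contacts. If the knots within each subinterval are distinct, Robinson's constraint qualification holds at $w$. If $\nabla\Phi^\top d<0$, then, whether or not the knots are distinct, there are feasible points at distance $O(\sqrt s)$ from $w$ with cost at most $\Phi(u)-cs$. Here $c>0$ is fixed and $s>0$ is small.*

*Proof.* (a) Feasible points of (10) have feasible controls, so local optimality of $u$ implies that of $w$. Conversely, suppose that $u_n\to u$ are feasible and $\Phi(u_n)<\Phi(u)$. Theorem 2 supplies converging knots, and Lemma 1 supplies converging matrices. We obtain feasible points $w_n\to w$ of lower cost.

(b) The multipliers of the equations on $T$ define a linear functional $\ell_T$ on polynomials of degree at most $q$. Write $L=L_{z_T}(u)$ and use the Lagrangian $\Phi-\sum_T\ell_T(L)$ for the variables $u$ and $z$.

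The KKT conditions for $X_T,Y_T$ say that $\ell_T$ is nonnegative on the cone (3) and that $\ell_T(L)=0$. By the Riesz extension and representation theorems, $\ell_T$ is integration against a nonnegative measure $\mu_T$ on $T$. This measure is supported on the zeros of $L$.

Let $A$ be the set of zeros of $L$ in $T$ that are not knots. By (F3), $|A|\le m$. Lemma 2, with all knots free, gives a feasible knot direction whose derivative $D$ is positive on $A$ and zero at the knots. Stationarity in $z_T$ requires $\int D\,d\mu_T\le0$, so $\mu_T(A)=0$.

Thus $\mu_T$ is supported on knots at which $g=L=0$. At a knot, $\nabla_uL=\nabla_ug$. Stationarity in $u$ is therefore the stated condition.

(c) Apply Lemma 2 to the same set $A$. At the control $u+s\eta d$ and the knots $z(s)$, the polynomial (4) equals

$$L+sP+o(s),\qquad P=D+\eta\,\nabla_uL^\top d.$$

For small fixed $\eta>0$, the polynomial $P$ is positive at all zeros of $L$ in $T$. Hence $L+s_0P>0$ on $T$ for some small $s_0>0$. For distinct knots, this says that a linearized step reaches the interior of the cone (3), which is Robinson's condition.

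For arbitrary knots, write

$$L+sP+o(s)=\Big(1-\frac s{s_0}\Big)L+\frac s{s_0}\big(L+s_0P+o(1)\big).$$

Represent the last bracket by (3) and combine the matrices with the same weights. This gives a feasible point whose matrices have moved by $O(s)$. Its cost is $\Phi(u)+s\eta\nabla\Phi^\top d+o(s)$. ∎

To bound the refinement, we need a consequence of failing the test. If $g\ge0$, $|g^{(q)}|\le q!\rho$ and (11) fails, then

$$
|g^{(j)}(t)|\le C_q\,\rho\,\Delta^{q-j}\qquad(t\in T,\ 0\le j<q), \tag{12}
$$

where $C_q$ depends only on $q$. Indeed, let $p$ interpolate $g$ at $s_1,\dots,s_q$. Its values there lie in $[0,3\rho\Delta^q]$, so $p$ satisfies such a bound by scaling. By Rolle's theorem, $(g-p)^{(j)}$ has a zero in $T$ for each $j<q$. Repeated integration then gives $|(g-p)^{(j)}|\le q!\rho\Delta^{q-j}$.

**Theorem 4.** *Under Assumptions 1 and 2, there is $\Delta_*>0$ with the following properties.*

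*(a) On every mesh with widths at most $\Delta_*$, problems (1) and (10) have the same feasible controls. A feasible point of (10) is a local minimizer if and only if its control is a local minimizer of (1).*

*(b) Algorithm 1 uses at most*

$$N_*=\sum\max\{1,\,2|S|/\Delta_*\}$$

*subintervals and at most $N_*$ local solves, where the sum runs over the slacks. Every iterate is feasible, and the returned control is a local minimizer of (1).*

*Proof.* The feasible set of (1) is compact. By Assumption 2, there is $\sigma>0$ such that $\max_{j<q}|\partial_t^jg(u,t)|\ge\sigma$ for all feasible $u$ and all $t$. Put

$$\Delta_*=\min\{1,\ \sigma/(2C_q\rho)\}.$$

By (12), a subinterval of length at most $\Delta_*$ passes at every feasible control. Part (a) now follows from Theorem 1, (3) and Theorem 3(a).

All iterates of Algorithm 1 are feasible by (5). Hence only subintervals longer than $\Delta_*$ are bisected, and there are never more than $N_*$ subintervals. Each local solve except the last is followed by a bisection. After the last solve, all subintervals are resolved at the computed control, so Theorem 3(a) applies. ∎

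**Remark 2.** Theorem 4 needs no constraint qualification and no bound on multipliers. The algorithm does not need to know $\sigma$ or $\Delta_*$. If Step 4 returns only KKT points with distinct knots, the same count holds, and the output is an exact KKT point by Theorem 3(b).

### 4.3 Number of Time Points

Fix one slack $g\ge0$ on $S$. A finite set $E\subset S$ is a *certificate* if every smooth $\tilde g$ with $|\tilde g^{(q)}|\le q!\rho$ that agrees with $g$ to all orders on $E$ is nonnegative. Any method that proves feasibility from point evaluations and the derivative bound alone must evaluate $g$ on a certificate.

**Theorem 5.** *Suppose that $g\ge0$ and $|g^{(q)}|\le q!\rho/3$ on $S$. Bisection of $S$ by test (11) terminates if and only if a certificate exists. In that case, the knots from Theorem 1 form a certificate. For every certificate $E$, the number of subintervals is at most $C_q'(|E|+1)$, where $C_q'$ depends only on $q$.*

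*Proof.* Suppose that bisection terminates. Any admissible $\tilde g$ that agrees with $g$ at the knots has the same polynomials $L_z\ge0$, and $\tilde g\ge L_z$. So the knots form a certificate.

For the converse, fix a smooth function $\chi$ with compact support in some interval $(0,K_0)$ such that

$$|\chi^{(q)}|\le\tfrac23q!,\qquad \chi(1)\ge\tfrac12.$$

To construct it, take a smooth function supported in $(0,1)$, with values in $[0,\frac23q!]$ and equal to $\frac23q!$ on nearly all of $(0,1)$. Integrate it $q$ times from $0$. The result is a polynomial of degree below $q$ on $[1,\infty)$. Cutting it off smoothly over $[K_0/2,K_0]$ produces a $q$th derivative of size $O(1/K_0)$, so a large $K_0$ suffices.

Let $E$ be a certificate. It divides $S$ into at most $|E|+1$ closed intervals. Let $I$ be one of them, and let a failing subinterval of length $\Delta$ meet $I$ at $t_*$. On one side of $t_*$, say the right, $I$ extends for at least $|I|/2$.

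Put $\lambda=K_1\Delta$, and suppose that $K_0\lambda\le|I|/2$. If $K_1$ is large enough in terms of $q$, Taylor's formula and (12) give

$$g(t_*+\lambda)\le C_q\rho\sum_{j<q}\frac{\Delta^{q-j}\lambda^j}{j!}+\frac{\rho\lambda^q}{3}<\frac{\rho\lambda^q}{2}.$$

The function $\tilde g(t)=g(t)-\rho\lambda^q\chi((t-t_*)/\lambda)$ obeys the derivative bound and agrees with $g$ near $E$. It is negative at $t_*+\lambda$, a contradiction.

Thus every failing subinterval that meets $I$ is longer than $|I|/(2K_0K_1)$. Bisection therefore terminates, and at most $4K_0K_1+2$ final subintervals meet $I$. Summing over $I$ gives the bound. ∎

**Remark 3.** At a contact of order $q$ or higher, Taylor's formula gives $g\le\rho\Delta^q$ on every subinterval containing the contact. Bisection then never terminates. Under the margin of Theorem 5, no certificate exists either. Assumption 2 is thus necessary for any exact method that uses only this information.

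### 4.4 Analytic Systems and Boundary Arcs

For analytic data, the constant derivative bound can be replaced by one that shrinks with the slack. The ideal chain argument below is classical; see [21].

**Theorem 6.** *Let every slack be real analytic near $U\times S$. Assumptions 1 and 2 are not imposed. There are an even $q$ and constants $C,\Delta_*>0$ such that the following holds on every mesh with widths at most $\Delta_*$.*

*In (10), replace $\rho$ on each $T$ by a variable $\rho_T$ subject to*

$$
q!\rho_T\ge\pm3C\,\partial_t^jg(u,c_T)\qquad(0\le j<q), \tag{13}
$$

*where $c_T$ is the midpoint of $T$. The resulting smooth program has exactly the feasible controls of (1). A feasible point whose control has no boundary arc is a local minimizer if and only if its control is a local minimizer of (1).*

*Proof.* The ring of analytic germs at a point is Noetherian. So near each point of $U\times S$, some derivative $\partial_t^pg$ is a combination of the lower ones with analytic coefficients. Differentiation gives the same for every larger $p$. By compactness, there are an even $q$ and $C\ge1$ with

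$$|\partial_t^qg|\le C\max_{j<q}|\partial_t^jg|\qquad\text{on }U\times S.$$

Put $M(u)=\max_{j<q}|\partial_t^jg(u,c_T)|$ and $\rho(u)=3CM(u)/q!$. Then (13) says that $\rho_T\ge\rho(u)$. For small $\Delta_*\le1$, Gronwall's inequality gives $\max_{j<q}|\partial_t^jg|\le2M(u)$ on $T$. Hence $|\partial_t^qg|\le2CM(u)$, and $L_z\le g$ whenever (13) holds. So every control that is feasible for the program is feasible for (1).

Conversely, let $u$ be feasible for (1), and take $\rho_T=\rho(u)$. If $M(u)=0$, then $g$ and $L_z$ vanish on $T$. If $M(u)>0$, failure of (11) would give

$$M(u)\le(3CC_q/q!)\,\Delta\,M(u)$$

by (12). This is impossible for small $\Delta_*$. Thus $T$ is resolved, and Theorem 1 applies.

Now take a feasible point whose control $u$ has no boundary arc. By analyticity, $M(u)>0$ on every subinterval. Let $u_n\to u$ be feasible for (1).

If $\rho_T=\rho(u)$, apply Theorem 2 with $\rho_n=\rho(u_n)$. If $\rho_T>\rho(u)$, choose $\rho'$ strictly between them. Replacing $\rho_T$ by $\rho'$ lowers $\kappa_z$ by a positive constant and keeps it positive, so $\max R_z<1$. Step 2 of the proof of Theorem 2 does not require $T$ to be resolved, and it applies with $\rho_n=\rho'$. Let $\rho'\uparrow\rho_T$ along a diagonal sequence.

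In both cases, Lemma 1 extends $u_n$ to feasible points converging to the given one. The proof ends as in Theorem 3(a). ∎

**Remark 4.** The exception for boundary arcs cannot be dropped. Take $g=u_1+u_2t+u_3e^t$ and $U=[-1,1]^3$, and consider a feasible point with $u=0$. Choose a time $t_*$ that is not a knot. By (5) and (13), all nearby feasible points satisfy $g(u,t_*)\ge c\|u\|$ for some $c>0$. So the point is a local minimizer of $\Phi=g(u,t_*)-\varepsilon u_3$ for small $\varepsilon>0$. Yet the nonnegative slacks $s\,(e^t-e^{t_*}-e^{t_*}(t-t_*))$ have cost $-\varepsilon s<0$ for $s>0$.

## 5. Benchmark Examples

We check analytically that all three benchmarks of [1] satisfy Assumption 2 with $q=4$, for piecewise constant controls. Theorem 4 therefore applies to each of them. A subinterval then carries two knots, five equations, one $3\times3$ matrix and one $2\times2$ matrix.

*Example 1 (Van der Pol oscillator).* Here $\dot x_1=(1-x_2^2)x_1-x_2+u$, $\dot x_2=x_1$ and $g=x_1+0.4$. We have

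$$\ddot x_1=(1-x_2^2)\dot x_1-2x_2x_1^2-x_1.$$

If $g=g'=g''=0$, then $g'''=-2x_1^3=0.128\ne0$.

*Example 2 (time-varying constraint).* Here $\dot x_2=u-x_2$, $x_2(0)=-1$, $|u|\le20$, and $g=8(t-0.5)^2-0.5-x_2$ on $[0,1]$. With $v=u-x_2$, we have $\dot v=-v$ on each segment and

$$g'=16(t-0.5)-v,\qquad g''=16+v,\qquad g'''=-v,\qquad g^{(4)}=v.$$

Assumption 2 holds because $g''+g'''=16$. Since $|v|\le40$, we may take $\rho=2$.

The 20 control segments used in [1] already form an exact mesh. Suppose that a segment, of length $\Delta=0.05$, fails (11) at a feasible control. First and second differences of the test values give points $\xi_1,\xi_2$ of the segment with

$$|g'(\xi_1)|\le18\Delta^3<0.01,\qquad |g''(\xi_2)|\le108\Delta^2=0.27.$$

The first inequality gives $|v(\xi_1)|<8.01$. The second gives $|v(\xi_1)|\ge15.73\,e^{-0.05}>14$, a contradiction. So Algorithm 1 stops after one local solve, without refinement.

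*Example 3 (obstacle problem).* Here $\dot x_1=x_2$ and $\dot x_2=u-0.1(1+2x_1^2)x_1$. The slack $g=x_2+0.8$ has $g''=0.08(1+6x_1^2)>0$ at every contact.

The obstacle slack is $g=a^2+b^2-1$, with $a=3(x_1-1)$ and $b=(x_2-0.4)/0.3$. If $g=g'=0$, then $(\dot a,\dot b)=\nu(b,-a)$ for some $\nu$. Since $\nu b=\dot a=1.2+0.9b>0$, both $\nu$ and $b$ are nonzero. With $\beta=(1+6x_1^2)/9$, we have $\ddot a=0.9\,\dot b$ and $\ddot b=-\beta\dot a$. Therefore

$$g''=2\nu\Big(\frac{1.2}{b}+(0.9-\beta)b^2\Big).$$

On the obstacle, $2/3\le x_1\le4/3$, so $|0.9-\beta|<0.5$. As $|b|\le1$, it follows that $g''\ne0$.

## 6. Conclusion

With a bound on the $q$th time derivative and contacts of lower order, a path constraint is equivalent to finitely many smooth conic constraints. The equivalence preserves local minimizers, so refinement stops at a mesh that does not depend on any optimality tolerance. For analytic systems, the feasible set can be reproduced with no contact assumption.

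The analysis assumes exact trajectories and exact local solves, and it makes no claim about running time. Stable evaluation near coalescing knots, integration error and a numerical comparison with [1] remain to be studied.

## Appendix A. Proof of Lemma 1

Put $\tau=(1+\cos\theta)/2$ and $\zeta=e^{i\theta}$. For real polynomials $a,b$ of degrees at most $m$ and $m-1$, define

$$Q(\zeta)=\zeta^m\Big(a(\tau)+\tfrac i2\sin\theta\;b(\tau)\Big).$$

This is a linear bijection onto the real polynomials $Q$ of degree at most $2m$, and $|Q|^2=a^2+\tau(1-\tau)b^2$ on the unit circle. Decomposing $X$ and $Y$ into rank-one terms gives $L=\sum_k|Q_k|^2$.

Let $P$ be the monic real polynomial whose roots are the common roots of the $Q_k$ on the unit circle, with multiplicity. Write $Q_k=PR_k$. Then $R=\sum_k|R_k|^2$ is positive on the circle.

Exactly $2\deg P$ roots of the polynomial $\zeta^{2m}L_n$ converge to the circle. This set of roots is invariant under conjugation and under $\zeta\mapsto1/\bar\zeta$. Those on the circle have even multiplicity, because $L_n\ge0$. Let $P_n$ be the monic polynomial whose roots are those of this set inside the circle, together with those on the circle at half their multiplicity.

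Then $P_n$ is real and $P_n\to P$. Moreover, $L_n=|P_n|^2R^{(n)}$, where $R^{(n)}\to R$ are cosine polynomials of degree at most $2m-\deg P$.

Choose nonnegative $\eta_n\to0$ with $R^{(n)}-(1-\eta_n)R\ge0$. By the Fejér–Riesz theorem, this difference equals $|W_n|^2$ for a real polynomial $W_n$ of degree at most $2m-\deg P$. Clearly $W_n\to0$. Thus

$$L_n=\sum_k\big|\sqrt{1-\eta_n}\,P_nR_k\big|^2+|P_nW_n|^2.$$

The polynomials in the sum converge to $Q_k$, and the last one converges to zero. Translating back through the bijection gives $(X_n,Y_n)\to(X,Y)$. ∎
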